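# Distributed Simulation with Multiple Samples per User: How Many Samples Is a Message Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ users holds $m$ samples from an unknown distribution $\mathbf p$ on $k$ symbols and sends $\ell$ bits to a server. We determine, up to absolute constants and for all $n$ above an explicit threshold, how many i.i.d. samples *from $\mathbf p$ itself* the server can generate. Without interaction, each user is worth
$$\rho=\min\Big\{m,\ \frac{m2^\ell}{k},\ \frac{\ell}{\log(1+k/m)}\Big\}$$
samples, with exponentially small error in the joint law. This can far exceed the number of bits sent: for a coin, $n\gtrsim\log(2m)$ one-bit messages yield $\Omega(nm)$ tosses. Every centralized algorithm, for any task, can therefore be run on the same messages with sample size $\Omega(n\rho)$. Two rounds make the simulation exact, and $\rho$ is the optimal rate of exact simulation under sequential interaction. One round does not suffice for this in general. Allowing both interaction and error raises the rate, and we determine that rate too.

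## 1 Introduction

### 1.1 Background and motivation

We study inference about a discrete distribution when the data are spread over many users, each with several samples and little bandwidth. Acharya, Canonne, Liu, Sun and Tyagi [1] bounded the minimax total variation risk in this setting. All their upper bounds can be written as $\sqrt{k/(n\rho)}$, which is the risk attained with $n\rho$ uncompressed samples.

We ask whether the server can actually produce those $n\rho$ samples. If it can, the tradeoff between communication and local sample size applies to every loss, every model for $\mathbf p$ and every decision problem, including problems chosen after the messages are sent.

The two obvious approaches fall short. Forwarding data gives one coin toss per bit, where the target is of order $m$. Sampling from an estimate loses a factor of $k$, because $M$ draws from a given $\hat{\mathbf p}$ resemble $M$ draws from $\mathbf p$ only if the squared Hellinger error is $O(1/M)$.

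### 1.2 Problem setting and notation

Let $k\ge2$ and $m,\ell\ge1$. Users independently observe $m$ i.i.d. samples each from a distribution $\mathbf p$ on $[k]$. User $i$ passes them through a channel and sends $Y_i\in\{0,1\}^\ell$. All parties share a random seed $U$, independent of the data.

In an *interactive* protocol, the $i$th channel may depend on $U$ and $Y_1,\dots,Y_{i-1}$. In a *noninteractive* protocol it depends only on $U$. In a *two-round* protocol, an initial batch of users is noninteractive, and the other channels depend only on $U$ and that batch's messages.

**Simulation.** An *$(M,\delta)$-simulation* uses $n$ users and outputs a sequence in $[k]^M$ whose law is within total variation (TV) distance $\delta$ of $\mathbf p^{\otimes M}$, for every $\mathbf p$. In an *exact simulation*, the server reads messages in order until an almost surely finite stopping time $\tau$, and its output has law exactly $\mathbf p^{\otimes M}$ for every $\mathbf p$. Its *cost* is $\sup_{\mathbf p}\mathbb E\tau$.

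Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $\mathrm{Poi}(\lambda)(j)$ for the Poisson mass at $j$, and set
$$\mu=\frac mk,\qquad L=\min\{\ell,\ \log(e+k/\ell)\},\qquad \Lambda=\log(e+L/\mu).$$
The two rates in this paper are
$$\rho=\min\Big\{m,\frac{m2^\ell}k,\frac{\ell}{\log(1+k/m)}\Big\},\qquad
\rho^*=\min\Big\{m,\frac{m2^\ell}k,\frac{\ell}{\log(1+k/m)}+\frac{\ell L}{\Lambda^2}\Big\}.$$
They satisfy $\rho\le\rho^*\le2L\rho$.

### 1.3 Prior results and our contribution

For $m=1$, Acharya, Canonne and Tyagi [3] showed that $O(\lceil k/2^\ell\rceil)$ users in expectation suffice to simulate one sample. We are not aware of an earlier simulation protocol that benefits from $m>1$, beyond forwarding samples or histograms. Our first theorem gives the optimal noninteractive rate.

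**Theorem 1.1.** *If $n\rho\ge Cm\log(km)$, there is a noninteractive $(\lfloor cn\rho\rfloor,\,e^{-cn\rho/m})$-simulation. Conversely, every noninteractive $(M,1/2)$-simulation has $M\lesssim\max\{k,n\rho\}$.*

Suppose a centralized algorithm using $M$ samples succeeds at $\mathbf p$ with probability $1-\delta$. By Theorem 1.1, it can be run on the messages of
$$O\Big(\frac{M+m\log(km/\delta)}{\rho}\Big)$$
users and succeeds with probability $1-2\delta$. This holds separately at each $\mathbf p$, so instance-dependent and adaptive guarantees carry over. The users need not know the task.

A second round removes the error entirely.

**Theorem 1.2.** *Consider exact simulation of $M$ samples.*

1. *If $M\ge m\log(km)$, a two-round protocol has cost $O(M/\rho)$.*
2. *For every $M$, every interactive protocol has cost $\Omega(M/\rho)$.*
3. *If $M\ge m$, every noninteractive protocol has cost $\Omega\big(\frac{Mk}{m2^\ell}\log(2m)\big)$.*

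When $\ell=1$ or $m\le k/2^\ell$, we have $\rho\asymp m2^\ell/k$. In these regimes, exactness without interaction costs an extra factor $\Omega(\log m)$, although exponentially small error costs only a constant factor.

Interaction and error together can beat $\rho$.

**Theorem 1.3.** *Let $D=m+kL^4$. If $n\rho^*\ge CD\log(km)$, there is a two-round $(\lfloor cn\rho^*\rfloor,\,e^{-cn\rho^*/D})$-simulation. Conversely, every interactive $(M,1/2)$-simulation has $M\lesssim\max\{k,n\rho^*\}$.*

As a by-product, simulating samples and taking their empirical distribution is minimax optimal for the problem of [1].

**Corollary 1.4.** *Under the hypothesis of Theorem 1.3, the minimax expected TV risk of estimating $\mathbf p$ by interactive protocols is $\Theta(\sqrt{k/(n\rho^*)})$.*

For example, take $m=k$ and $\ell\asymp\log k$. The upper and lower bounds of [1] correspond to $\log k$ and $\log^2k$ samples per user, while $\rho^*\asymp(\log k/\log\log k)^2$.

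**About the hypotheses.** For $m\ge k\ge\ell$, Theorem 1.1 requires $n\ell\gtrsim k\log m$. Some such condition is necessary, since a packing argument gives $n\ell\gtrsim k\log(M/k)$ when $M\ge Ck$. Our protocols use a shared seed, unlike those of [1]. We do not know whether the seed can be removed, or whether Theorem 1.2(3) is tight. Particular tasks may also admit protocols that beat simulation, as testing does for $m=1$ [3].

**Our algorithm.** After Poissonization, each symbol has an independent count. Given a rough estimate of its mean, we turn $O(1)$ one-bit queries to independent copies of a count into a new count with exactly the right law. The server's own randomness supplies almost all the entropy. A scanning scheme then lets one message answer queries about many symbols while keeping the answers independent.

### 1.4 Related Works

The closest works are [1] and [3]. The simulator of [3] was applied to nonparametric estimation in [2]. Yuan, Guo and Huang [15, 16] extended the estimation bounds of [1] to other losses and models, up to logarithmic factors. They note that the single-sample simulator is suboptimal for $m>1$.

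Localization followed by refinement is used in [1, 6]. Recent work on one-bit mean estimation [12, 13] also lets the server reinterpret fixed queries after localization, and [11] studies the asymptotic efficiency of one-bit estimators. These works produce estimates rather than samples.

Rejection sampling with shared proposals is standard in channel simulation [10], and [7] generates many samples from one message. There the sender knows the law to be sampled, whereas here nobody does. We use the Bernoulli factories of Nacu and Peres [14] and a form of the exponential Bernoulli race of Dughmi, Hartline, Kleinberg and Niazadeh [8]. Our lower bounds use the Fisher information approach of Barnes, Han and Özgür [5], combined with a log-Sobolev inequality as in [4].

## 2 One symbol first: from bits to Poisson counts

A *probe* is a set $S\subseteq\{0,1,2,\dots\}$. Given a law on probes, a *reading* of $\mathrm{Poi}(\lambda)$ consists of a random probe $S$, the random parameters used to construct it, and the *answer* $\mathbf 1\{Z\in S\}$ for an independent $Z\sim\mathrm{Poi}(\lambda)$. Any function $\psi$ with values in $[0,1]$ defines the probe $\{z:V\le\psi(z)\}$, with $V$ uniform on $[0,1]$. Given $Z$, its answer is $1$ with probability $\psi(Z)$.

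### 2.1 Localization

**Lemma 2.1.** *There is a probe law such that, for $\lambda\le m$, $N$ readings yield $\hat\lambda\in\{16j^2:j=0,1,\dots\}$ with*
$$|\sqrt{\hat\lambda}-\sqrt\lambda|\le8,\tag{1}$$
*except with probability $2(m+2)e^{-cN}$.*

*Proof.* Let $I_j=\{z:4j\le\sqrt z<4j+4\}$. Include each $I_j$ in $S$ independently with probability $1/2$. The answer equals $\mathbf 1\{I_j\subseteq S\}$ with probability $(1+\Pr[Z\in I_j])/2$. By Hoeffding's inequality, we can estimate $\Pr[Z\in I_j]$ within $1/10$ for all $j\le m+1$, with the stated failure probability.

Since $\mathbb E(\sqrt Z-\sqrt\lambda)^2\le1$, we have $|\sqrt Z-\sqrt\lambda|<4$ with probability at least $15/16$. This range meets at most three cells. One of them has mass at least $5/16$, while a cell missing the range has mass at most $1/16$. So the cell $I_j$ with the largest estimate meets the range, and $\hat\lambda=16j^2$ satisfies (1). ∎

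### 2.2 An exact sampler

The next sampler is exact for every value of its parameter $a$. Localization affects only its speed.

**Lemma 2.2.** *For each integer $a\ge0$, there is a probe law with a random parameter $J$ such that, for all $\lambda\ge0$ and $j\ge0$,*
$$\Pr[J=j,\ \text{answer }1]=\alpha(a,\lambda)\,\mathrm{Poi}(\lambda/4)(j),\qquad \alpha(a,\lambda)=\tfrac12\sqrt{a+1}\;\mathrm{Poi}(\lambda/4)(a).$$

*Proof.* Draw $J$ from the negative binomial law $\Pr[J=j]=\binom{a+j}{j}2^{-a-j-1}$, and use
$$\psi_j(z)=\sqrt{a+1}\binom z{a+j}2^{-z}.$$
We have $\psi_j\le1$, because $\max_z\binom zi2^{-z}=\binom{2i}i4^{-i}\le(i+1)^{-1/2}$. By Poisson thinning, $\mathbb E\psi_j(Z)=\sqrt{a+1}\,\mathrm{Poi}(\lambda/2)(a+j)$. Multiplying by $\Pr[J=j]$ gives
$$\frac{\sqrt{a+1}}2\,e^{-\lambda/2}\,\frac{(\lambda/4)^{a+j}}{a!\,j!}.\qquad∎$$

Put $\nu=\lambda/4$. Then $\alpha(0,\lambda)=e^{-\nu}/2$, and Stirling's bound gives $\alpha(a,\lambda)\ge\frac1{2e}e^{-(a-\nu)^2/\nu}$ for $a\ge1$ and $\nu>0$. Define $a(\hat\lambda)=\hat\lambda/4$ if $\hat\lambda\ge256$, and $a(\hat\lambda)=0$ otherwise. Under (1), we have $(a-\nu)^2/\nu\le144$ in the first case and $\nu\le144$ in the second. Hence
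$$\alpha(a(\hat\lambda),\lambda)\ge c\ \text{ under (1)},\qquad \alpha(\lfloor\lambda/4\rfloor,\lambda)\ge c\ \text{ always}.\tag{2}$$

### 2.3 A sampler with fixed probes

Call a procedure *fast* if the number $T$ of independent inputs it uses satisfies $\Pr[T>t]\le Ce^{-ct}$. Compositions of fast procedures are fast [14, Proposition 12]. By a Chernoff bound, $N$ runs of a fast procedure use $O(N)$ inputs, except with probability $e^{-N}$.

**Lemma 2.3.** *There is a single probe law with the following property. For every $\hat\lambda$, there is a procedure on its readings that, for all $\lambda$ satisfying (1), is fast and outputs an exact $\mathrm{Poi}(\lambda)$ variable.*

The probe is a sinusoid in $\sqrt z$. The server converts its answers into a coin whose bias is affine in $\log\lambda$, and uses that coin to tilt $\mathrm{Poi}(\hat\lambda)$ into $\mathrm{Poi}(\lambda)$. The proof is in Appendix A.

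## 3 Simulation with $\ell$ bits: many symbols per message

Throughout this section, $\lambda_x=m\mathbf p_x/4$.

### 3.1 Scanning

A probe *fires* if its answer differs from $\mathbf 1\{0\in S\}$. This requires $Z\ge1$, so it has probability at most $\min\{1,\lambda\}$. For $1\le w\le k$, define
$$\kappa(w)=\min\Big\{1,\ \frac{2^\ell}k,\ \frac\ell{w\log(ek/w)}\Big\}.$$
The firing probabilities of the $k$ symbols always sum to at most $\min\{m,k\}$, and
$$\kappa(\min\{m,k\})\asymp\rho/m.\tag{3}$$

**Lemma 3.1.** *Fix $w$ and a probe law for each symbol, and let $\kappa=\kappa(w)$. There is a noninteractive protocol that gives the server a stream of readings of $\mathrm{Poi}(\lambda_x)$ for each $x$, with all readings mutually independent.*

*If the firing probabilities sum to at most $w$ and $u\ge C\log k/\kappa$, then the first $u$ users supply at least $c\kappa u$ readings of every symbol, except with probability $e^{-c\kappa u}$.*

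*Proof.* **Parameters.** Let $q=k/w$. We choose integers $1\le t\le s\le k$ such that
$$\sum_{j\le t}\binom sj\le2^\ell,\qquad s\gtrsim\kappa k,\qquad\text{and either }s=t\text{ or }s\le tq/2.$$
Let $t_0=\lfloor\ell/\log_2(eq)\rfloor$. The following choices work, the last by the bound $\sum_{j\le t}\binom sj\le(es/t)^t$.

- If $q\le4$, take $s=t=\min\{\ell,k\}$.
- If $q>4$ and $t_0=0$, take $t=1$ and $s=\min\{2^\ell-1,\lfloor q/2\rfloor\}$.
- Otherwise, take $t=\min\{t_0,\lfloor w\rfloor\}$ and $s=\lfloor tq/2\rfloor$.

**Ideal users.** An ideal user holds $\mathrm{Poi}(m/4)$ samples, so its counts are independent $\mathrm{Poi}(\lambda_x)$ variables. The seed gives it a uniformly random ordered list of $s$ distinct symbols, with an independent probe for each. It scans the list until $t$ probes have fired or the list ends, and sends the set of positions that fired. This takes at most $\ell$ bits and determines the answer of every scanned probe.

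Whether a scan reaches $x$ is decided before the probe and count of $x$ are examined. We may therefore generate the process by giving each symbol its own independent i.i.d. sequence of readings, and using the next one whenever a scan reaches that symbol. This proves independence.

Given that $x$ is listed, the expected number of other listed probes that fire is at most $sw/k$. By Markov's inequality, or trivially if $s=t$, the scan reaches $x$ with probability at least $1/2$. Thus $T$ ideal users give at least $Ts/(4k)$ readings of every symbol, except with probability $ke^{-Ts/(16k)}$.

**Real users.** For each ideal user, the seed specifies a sample size $Q\sim\mathrm{Poi}(m/4)$. If $Q\le m$, one real user acts on its first $Q$ samples. Otherwise, $Q$ real users each report the position of their first sample in the list, or its absence. This is possible because $s+1\le2^\ell$, and the server then performs the scan itself.

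The variable $Q'=Q\mathbf 1\{Q>m\}$ satisfies $\mathbb Ee^{Q'/2}\le1+\mathbb Ee^{Q-m/2}\le2$. Hence $T$ ideal users need at most $5T$ real users, except with probability $e^{-T}$. Take $T=\lfloor u/5\rfloor$. ∎

### 3.2 One round: exponentially small error

**Lemma 3.2.** *Let $A\subseteq[k]$ and $1\le w\le k$ satisfy $n\kappa(w)\ge C\log(km)$, and let $\gamma=\lfloor cn\kappa(w)\rfloor$. There is a noninteractive $n$-user protocol whose output is within TV distance $e^{-cn\kappa(w)}$ of $\bigotimes_{x\in A}\mathrm{Poi}(\gamma\lambda_x)$ whenever $\sum_{x\in A}\min\{1,\lambda_x\}\le w$.*

*Proof.* Use empty probes outside $A$. Half the users run Lemma 3.1 with the probes of Lemma 2.1, and half with those of Lemma 2.3. For each $x\in A$, the server computes $\hat\lambda_x$, runs the sampler of Lemma 2.3 $\gamma$ times, and adds the results.

If (1) holds for all $x\in A$ and the second set of streams is unlimited, the output has exactly the required law. The TV error is therefore at most the probability that a localization fails or a stream runs out. This is $O(km)e^{-cn\kappa(w)}$, and the hypothesis absorbs the prefactor. ∎

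*Proof of the upper bound in Theorem 1.1.* Apply Lemma 3.2 with $A=[k]$ and $w=\min\{m,k\}$. By (3), $\gamma\asymp n\rho/m$. A multiset with independent $\mathrm{Poi}(\gamma\lambda_x)$ multiplicities, put in uniformly random order, is an i.i.d. sample from $\mathbf p$ of independent length $\mathrm{Poi}(\gamma m/4)$. The length is at least $\gamma m/8$ except with probability $e^{-\gamma m/32}$. Output the first $\lfloor\gamma m/8\rfloor$ terms. ∎

### 3.3 Two rounds: no error

*Proof of Theorem 1.2(1).* Let $\kappa=\kappa(\min\{m,k\})$ and $N=\lceil128M/m\rceil$. In the first round, $O(\log(km)/\kappa)$ users give estimates satisfying (1) for all $x$, except with probability $1/m$.

In the second round, run Lemma 3.1 with the following probe law for $x$. With probability $1/2$ take $a=a(\hat\lambda_x)$, and otherwise take $a$ uniform in $\{0,\dots,m\}$. Then use the probe of Lemma 2.2, and accept $J$ if the answer is $1$.

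Whatever happened in the first round, the accepted values are independent $\mathrm{Poi}(\lambda_x/4)$ variables. Let $\alpha$ be the smallest acceptance probability over symbols. By (2), $\alpha\gtrsim1/m$ always, and $\alpha\gtrsim1$ if localization succeeded. Thus $\mathbb E[1/\alpha]\lesssim1$.

Form a batch by adding the next $N$ accepted values for each symbol and randomly ordering the resulting multiset. Batches are independent, and each is an i.i.d. sample from $\mathbf p$ of length $\mathrm{Poi}(Nm/16)$. The first $M$ terms of their concatenation have law exactly $\mathbf p^{\otimes M}$.

Each batch has length at least $M$ with probability at least $1/2$. By Lemma 3.1, a Chernoff bound and $N\ge128\log k$, the first $j$ batches need at most $CjN/(\alpha\kappa)$ users, except with probability $2^{-j}$. So the second round uses more than that many users with probability at most $2^{1-j}$. The total cost is $O(N/\kappa)=O(M/\rho)$. ∎

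### 3.4 Two rounds with error: rare repetitions help

Suppose $\lambda$ is known fairly accurately and $r\gg\lambda$. The probability of $\{Z=r\}$ varies roughly as $\lambda^r$, so one occurrence of this event carries the Fisher information of about $r^2$ ordinary samples. For $\lambda\asymp\mu$, an $L$-bit report can identify such an occurrence with $r\asymp L/\Lambda$. A message with $\ell/L$ reports should then be worth $\ell L/\Lambda^2$ samples. Appendix B converts these reports into samples and proves the upper bound in Theorem 1.3.

## 4 Lower bounds

We include the server's private randomness in $U$. Given a user's channel, its *Poisson version* observes independent counts $Z_x\sim\mathrm{Poi}(\lambda_x)$. If there are at least $m$ samples, it applies the channel to $m$ of them, chosen and ordered at random. Otherwise it outputs "pass".

Conditionally on not passing, the output is the real message under $\mathbf p=\lambda/\|\lambda\|_1$. If $\|\lambda\|_1\ge m$, passing has probability at most $1/2$. By the chain rules, the Fisher information of the real message is then at most twice that of the Poisson version. The same holds for KL divergence with $\lambda$ in the first argument.

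**Lemma 4.1.** *Let $(Z_x)$ be at most $k$ independent Poisson variables with means at most $5\mu$. Let $Y$ be the output of a channel on them with at most $2^\ell+1$ values. For $1$-Lipschitz functions $f_x$, put $v_x=|\mathbb E[f_x(Z_x)\mid Y]-\mathbb Ef_x(Z_x)|$, and let $b=\max\{2,\mu\}$. Then*
$$\sum_x\mathbb Ev_x^2\lesssim\rho^*,\qquad\sum_x\mathbb E\min\{v_x^2,\,bv_x\}\lesssim\rho.$$

The proof is in Appendix C. The second bound governs exact simulation, and the first governs interactive approximate simulation.

### 4.1 Exact simulation

*Proof of Theorem 1.2(2).* Let $\mathbf p$ be uniform and $t=1/b$. Obtain $\mathbf p^x$ by multiplying the mass of $x$ by $1-t$ and normalizing. Then
$$\mathrm{KL}(\mathbf p\|\mathbf p^x)=\log(1-t/k)-\tfrac1k\log(1-t)\ge\frac{t^2}{4k}.$$

Fix a channel, and consider its Poisson version with all means equal to $\mu$. Reducing the $x$th mean to $(1-t)\mu$ has likelihood ratio $Q(Z_x)$, where $Q(z)=(1-t)^ze^{t\mu}$ is $et$-Lipschitz. With $R_x=\mathbb E[Q(Z_x)\mid Y]$, the divergence between the two message laws is $\mathbb E[R_x-1-\log R_x]$. Set
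$$v=\max\{|R_x-1|/(et),\ |\mathbb E[Z_x\mid Y]-\mu|\}.$$
If $tv\le1/6$, then $R_x-1-\log R_x\le(R_x-1)^2\lesssim t^2v^2$. Otherwise, Jensen's inequality gives $-\log R_x\le2t(\mu+v)\le14tv$. In both cases,
$$R_x-1-\log R_x\lesssim t^2\min\{v^2,bv\}.$$
Apply Lemma 4.1 to $Q/(et)$ and to the identity. For every channel, the $k$ divergences sum to $O(t^2\rho)$.

The chain rule now bounds the sum of the divergences of the stopped transcript by $Ct^2\rho\,\mathbb E_{\mathbf p}\tau$. (Apply it at $\min\{\tau,j\}$ and let $j\to\infty$.) Exactness and data processing give
$$\frac{Mt^2}4\le\sum_x\mathrm{KL}\big(\mathbf p^{\otimes M}\,\|\,(\mathbf p^x)^{\otimes M}\big)\lesssim t^2\rho\,\mathbb E_{\mathbf p}\tau.\qquad∎$$

The next proof uses the boundary of the simplex, in the spirit of the impossibility result for perfect simulation in [3].

*Proof of Theorem 1.2(3).* For a possible message $y$ of a channel, let $o_x(y)$ be the smallest number of copies of $x$ in an input that can produce $y$. We claim that the output almost surely contains at most $\sum_{i\le\tau}o_x(Y_i)$ copies of $x$.

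Suppose not. Then for some $a$, some finite transcript $(y_i)$ and a set of seeds of positive probability, the output has $a$ copies of $x$ while $\sum_io_x(y_i)<a$. Give $x$ mass $\varepsilon$ and spread the rest uniformly. As $\varepsilon\to0$, these seeds and this transcript have probability $\Omega(\varepsilon^{a-1})$. Exactness requires probability $O(\varepsilon^a)$, which proves the claim.

Let $n$ be the cost. For $x<k$ and $0\le s\le\lfloor\log_2m\rfloor$, let $\mathbf p^{x,s}$ put mass $2^{-s}$ on $x$ and the rest on $k$. Under this law, $\tau\le10n$ with probability at least $0.9$. The output has at least $M2^{-s}/2$ copies of $x$ with probability at least $1/2$. Writing $\nu_s=m2^{-s}\ge1$, the claim gives
$$\sum_{i\le10n}\frac{\mathbb E_{x,s}\,o_x(Y_i)}{\nu_s}\ge\frac M{5m}.\tag{4}$$

Given the seed, each channel is fixed. A message $y$ that is possible under $\mathbf p^{x,s}$ has $o_{x'}(y)=0$ for $x'\notin\{x,k\}$, so it contributes to (4) for at most one $x$. If $o=o_x(y)\ge1$, its probability is at most $\Pr[\mathrm{Bin}(m,2^{-s})\ge o]\le\min\{1,2\nu_s^2/o^2\}$. Its total contribution is therefore at most
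$$\sum_s\min\{o/\nu_s,\ 2\nu_s/o\}\le6.$$
Summing (4) over $x$ and $s$ gives $60n2^\ell\ge(k-1)(1+\lfloor\log_2m\rfloor)M/(5m)$. ∎

### 4.2 Approximate simulation

Let $d=\lfloor k/2\rfloor$. For $\theta\in[-\frac12,\frac12]^d$, set
$$\lambda_{2j-1}=m(1+\theta_j)/d,\qquad\lambda_{2j}=m(1-\theta_j)/d,$$
and set $\lambda_k=0$ if $k$ is odd. These means are at most $5\mu$ and sum to $2m$.

Against noninteractive protocols we add *decoys*, which mask the rare repetitions of Section 3.4. Independently for each $x\le2d$, replace $\lambda_x$ by the integer $j\ge1$ with probability $\min\{1,\mu\}/(200j^3)$. Call the unchanged symbols *regular*.

**Lemma 4.2.** *Fix $\theta$ and a channel on the counts with at most $2^\ell+1$ outputs. Averaging also over the decoys,*
$$\mathbb E\sum_{x\text{ regular}}\big(\mathbb E_\lambda[Z_x\mid Y]-\lambda_x\big)^2\lesssim\rho.$$

This is also proved in Appendix C.

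**Proposition 4.3.** *For every interactive $n$-user protocol and estimator $\hat{\mathbf p}$, there is a $\mathbf p$ with*
$$\Pr\Big[\mathrm{TV}(\hat{\mathbf p},\mathbf p)\ge c\min\{1,\sqrt{k/(n\rho^*)}\}\Big]\ge3/4.$$
*For noninteractive protocols, the same holds with $\rho$ in place of $\rho^*$.*

*Proof.* In the interactive case, use no decoys and put $r=\rho^*$. In the noninteractive case, put $r=\rho$ and condition the decoys on two events: at least $d/2$ pairs are entirely regular, and the decoy means sum to at most $m$. By Markov's inequality, both hold with probability at least $0.9$. In either case $m\le\|\lambda\|_1\le3m$. Let $\mathbf p=\lambda/\|\lambda\|_1$.

In the Poisson model, a regular symbol of pair $j$ contributes $\pm(Z_x-\lambda_x)/(1\pm\theta_j)$ to the score for $\theta_j$. A decoy contributes nothing. The score of a message is the conditional expectation of this score. Let $\mathcal I(\theta)$ be the Fisher information of the transcript given the seed and the decoys. Lemma 4.1 or Lemma 4.2, with the chain rule, gives $\mathbb E\operatorname{tr}\mathcal I(\theta)\lesssim nr$ for every $\theta$.

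Let $\sigma=\min\{1/2,\sqrt{d/(nr)}\}$ and $\theta_j=\sigma\sin\Gamma_j$, where $\Gamma$ is an independent standard Gaussian vector. Write $\operatorname{Ent}(f)=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$. The Gaussian log-Sobolev inequality [9] states that $\operatorname{Ent}(f)\le\frac12\mathbb E[\|\nabla f\|^2/f]$ for smooth positive $f$. Apply it to the probability of each transcript, as a function of $\Gamma$, and sum:
$$I(\theta;Y^n\mid U,\text{decoys})\le\frac{\sigma^2}2\,\mathbb E\operatorname{tr}\mathcal I(\theta)\lesssim d.\tag{5}$$

Let $\hat\theta_j=(\hat{\mathbf p}_{2j-1}-\hat{\mathbf p}_{2j})/(\hat{\mathbf p}_{2j-1}+\hat{\mathbf p}_{2j})$, with $0/0=0$. A regular pair has mass at least $2/(3d)$. Its mass times $|\hat\theta_j-\theta_j|$ is at most twice the $\ell_1$ error of $\hat{\mathbf p}$ on that pair. Hence
$$\sum_{j\text{ regular}}|\hat\theta_j-\theta_j|\le6d\,\mathrm{TV}(\hat{\mathbf p},\mathbf p).$$
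So $\mathrm{TV}(\hat{\mathbf p},\mathbf p)<\varepsilon\sigma$ implies the event $E$ that at least $d/4$ indices satisfy $|\hat\theta_j-\theta_j|\le24\varepsilon\sigma$.

If $\hat\theta$ were independent of $\theta$, then $E$ would have probability at most $P_0=2^d\delta^{d/4}$, where $\delta=\sup_v\Pr[|\sin\Gamma_1-v|\le24\varepsilon]$. This $\delta$ tends to $0$ with $\varepsilon$. By (5) and data processing, $\Pr[E]\le(Cd+\log2)/\log(1/P_0)$, which is at most $1/4$ for a small absolute $\varepsilon$. ∎

*Proof of the converses in Theorems 1.1 and 1.3.* The empirical distribution of $M$ true samples has expected TV error at most $\frac12\sqrt{k/M}$. For the output of an $(M,1/2)$-simulation, the error is therefore at most $5\sqrt{k/M}$ with probability at least $0.4$. Comparing with Proposition 4.3 gives both bounds. ∎

*Proof of Corollary 1.4.* The lower bound is Proposition 4.3. For the upper bound, Theorem 1.3 gives risk $O(\sqrt{k/(n\rho^*)})+e^{-cn\rho^*/D}$. The first term dominates, because $n\rho^*/D\ge C\log(km)$ and $D/k\lesssim km$. ∎

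# Appendix

## A Sampling with fixed probes: proof of Lemma 2.3

A *sign* is a $\pm1$-valued random variable. We use the following result [14, Theorem 2 and Proposition 21].

**Theorem (Nacu–Peres).** *Let $I\subset(0,1)$ be a closed interval and let $f:I\to(0,1)$ be real analytic. From tosses of a coin with unknown bias $q\in I$, one can generate a toss with bias exactly $f(q)$. The number of tosses used has exponential tails, uniformly over $q\in I$.*

### A.1 Tilting a Poisson distribution

**Lemma A.1.** *Fix $R\in(0,1]$ and $H\ge1$. Let $\nu_0\ge1$, and let $F$ be holomorphic on $|u|<R$, real on the real axis, and bounded by $H$. There is a fast procedure that turns signs with unknown mean $u\in[-R/4,R/4]$ into an exact $\mathrm{Poi}(\nu_0e^{F(u)/\sqrt{\nu_0}})$ variable. Its tail constants depend only on $R$ and $H$.*

*Proof.* The Nacu–Peres theorem gives signs with mean $2u/R$. By Cauchy's estimates, $F(u)=\sum_{i\ge0}a_i(2u/R)^i$ with real $a_i$ and $|a_i|\le H2^{-i}$. Choose $i$ with probability $2^{-i-1}$. Multiply $i$ of these signs by an independent sign with mean $2^ia_i/H$. This is a fast procedure for a sign with mean $F(u)/B$, where $B=2H$.

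Let $z_j=(j-\nu_0)/\sqrt{\nu_0}$. Propose $j$ with probability proportional to $\mathrm{Poi}(\nu_0)(j)e^{B|z_j|}$. Draw $\mathrm{Poi}(2B|z_j|)$ signs with mean $F(u)/B$, and accept if they all equal the sign of $z_j$. Repeat until acceptance.

The acceptance probability of $j$ is $e^{F(u)z_j-B|z_j|}$. So the output law is proportional to $\mathrm{Poi}(\nu_0)(j)e^{jF(u)/\sqrt{\nu_0}}$, as required.

Under $\mathrm{Poi}(\nu_0)$, we have $1\le\mathbb Ee^{\beta z_j}\le\exp(e^{|\beta|})$ for all real $\beta$. Thus a trial succeeds with probability bounded below in terms of $H$ alone. The number $T$ of signs in a trial satisfies $\mathbb E2^T\le2\exp(e^{3B})$. Hence the procedure is fast. ∎

### A.2 The probe and the sampler

Below we choose absolute constants $\eta\le1/25$ and $\lambda_*\ge200^2$. With probability $1/2$, use the probe $\{z\ge1\}$. Otherwise draw a uniform phase $\phi$ and use
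$$\psi(z)=\tfrac12\big(1+\cos(\eta\sqrt z+\phi)\big).$$
The server discards readings of the type it does not need.

**Case $\hat\lambda\ge\lambda_*$.** Write $\lambda_0=\hat\lambda$, $W=\sqrt Z-\sqrt{\lambda_0}$ and $\xi=(Z-\lambda_0)/\sqrt{\lambda_0}$. Convert an answer of the second type to a sign, and multiply it by an independent sign with mean $-\sin(\eta\sqrt{\lambda_0}+\phi)$. Averaging over $\phi$, the product has mean $u=\frac12\mathbb E_\lambda\sin(\eta W)$.

For complex $\omega$, define
$$Q_\omega(z)=(1+\omega/\sqrt{\lambda_0})^ze^{-\omega\sqrt{\lambda_0}},\qquad G(\omega)=\frac2\eta\,\mathbb E_{\lambda_0}[\sin(\eta W)\,Q_\omega(Z)].$$
The function $G$ is entire and real on the real axis. At $\omega_0=(\lambda-\lambda_0)/\sqrt{\lambda_0}$, the factor $Q_{\omega_0}$ is the Poisson likelihood ratio, so $u=\eta G(\omega_0)/4$.

Direct computation gives $\mathbb E_{\lambda_0}[\xi Q_\omega]=\omega$ and $\mathbb E_{\lambda_0}|Q_\omega|^2=e^{|\omega|^2}$. Since $\xi=2W+W^2/\sqrt{\lambda_0}$ and $|W|\le|\xi|$,
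$$\Big|\frac2\eta\sin(\eta W)-\xi\Big|\le\frac{\eta^2|\xi|^3}3+\frac{\xi^2}{\sqrt{\lambda_0}}.$$
Also $\mathbb E_{\lambda_0}\xi^6\le C$. By Cauchy–Schwarz, we can fix $\eta$ small and $\lambda_*$ large so that $|G(\omega)-\omega|\le1$ for $|\omega|\le100$.

By Rouché's theorem, each $v$ with $|v|<99$ has exactly one preimage $G^{-1}(v)$ in $|\omega|<100$, counted with multiplicity. This inverse is holomorphic and real on the real axis. Put
$$R=\frac{99\eta}4,\qquad F(u)=\sqrt{\lambda_0}\,\log\Big(1+\frac{G^{-1}(4u/\eta)}{\sqrt{\lambda_0}}\Big).$$
Then $|F|\le200$ on $|u|<R$. By (1), $|\omega_0|\le17$, so the true mean satisfies $|u|\le18\eta/4\le R/4$. Lemma A.1 with $\nu_0=\lambda_0$ returns $\mathrm{Poi}(\lambda)$.

**Case $\hat\lambda<\lambda_*$.** Now $\lambda\le\lambda_1:=(\sqrt{\lambda_*}+8)^2$. Answers of the first type have bias $q=1-e^{-\lambda}$. The function $h(q)=-\log(1-q)/q$ is real analytic on $[0,1-e^{-\lambda_1}]$, with $1\le h\le1+\lambda_1$. Let $H=2+\lambda_1$.

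Apply the Nacu–Peres theorem to the coin with bias $(1+q)/2$ to obtain a coin with bias $h(q)/H$. Its product with a fresh answer has bias $\lambda/H$. The number of heads in $\mathrm{Poi}(H)$ tosses of this last coin is $\mathrm{Poi}(\lambda)$. Every step is fast. ∎

## B Rare repetitions: the upper bound in Theorem 1.3

Let $C_0$ be a large absolute constant. If $L\le\mu$ or $L\le C_0\Lambda$, then $\ell L/\Lambda^2\lesssim\ell/\log(1+1/\mu)$. In that case $\rho^*\lesssim\rho$, and Theorem 1.1 applies.

Assume from now on that $L>\mu$ and $L>C_0\Lambda$. The definitions give
$$L\le\ell\le2ke^{-L},\qquad\Lambda^2\lesssim L/\mu\le e^\Lambda,\qquad m\ge e^{3L/4}.\tag{6}$$
We also have $\Lambda^2\lesssim L\log(1+1/\mu)$. For $\mu\ge1$ this follows from (6). For $\mu<1$ it follows from $\Lambda\le L$ and the fact that either $\Lambda\le2\log(1+1/\mu)$ or $\Lambda\le2\log(e+L)$. Consequently,
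$$\frac{\rho^*}m\lesssim\frac{\ell L}{m\Lambda^2}\le\frac\ell k\,e^\Lambda.\tag{7}$$

Put $M=n\rho^*$, $N=M/(kL^4)\ge C\log(km)$ and $\gamma=cM/m$. Note that $M/m\ge N$ and $N\ge M/D$. As in Section 3.2, it suffices to generate independent $\mathrm{Poi}(\gamma\lambda_x)$ counts, where $\lambda_x=m\mathbf p_x/4$, with TV error $e^{-cN}$. Split the users into three groups of nearly equal size.

**First round.** Since $\rho\ge\rho^*/(2L)$ and $m<kL$, the first group can run Theorem 1.1 to simulate $\Omega(M/L)$ samples with error $e^{-cN}$. Let $\hat\lambda_x$ be $m/4$ times the empirical frequency of $x$. For any fixed small $\varepsilon>0$, Bernstein's inequality gives
$$|\hat\lambda_x-\lambda_x|\le\frac\varepsilon L\max\{\lambda_x,\ \mu/L\}\quad\text{for all }x,\tag{8}$$
except with probability $e^{-cN}$. Condition on a first round satisfying (8). Call $x$ *moderate* if $\mu/L\le\hat\lambda_x\le L/1000$.

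**Symbols that are not moderate.** Those below the range have total mean at most $2m/L$. At most $250m/L$ symbols lie above it. So the second group can apply Lemma 3.2 to these symbols with $w=\min\{k,252m/L\}$. Since $w\log(ek/w)\lesssim m\Lambda/L$, (7) gives $\kappa(w)\gtrsim\rho^*/m$. After thinning, we obtain their counts.

**Probes for moderate symbols.** Dropping the subscript $x$, define
$$r=\Big\lfloor\frac L{8\log(L/\hat\lambda)}\Big\rfloor,\qquad B=\lceil e^{L/2}r^2/\hat\lambda\rceil.$$
We have $\log(L/\hat\lambda)\le\log L+\Lambda\le L/8$, so $1\le r\le L$. Since $L/\hat\lambda\ge1000$, also $r\ge4\hat\lambda$. Moreover,
$$\mathrm{Poi}(\hat\lambda)(r)\ge e^{-\hat\lambda}(\hat\lambda/L)^r\ge e^{-L/2}\ge1/B.$$
Use the probe $\{r\}$ with probability $1/(B\,\mathrm{Poi}(\hat\lambda)(r))$, and the empty probe otherwise.

Let $\omega=r\log(\lambda/\hat\lambda)$. By (8), $|\omega|\le2\varepsilon$. The probability that none of $B$ readings fires is
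$$g(\omega)=\Big(1-\frac1B\exp\big(\omega-\hat\lambda(e^{\omega/r}-1)\big)\Big)^B.$$
On the complex unit disc, $|g|\le\exp(e^{3/2})$. Also $|g'(0)|=(1-\hat\lambda/r)(1-1/B)^{B-1}\ge1/4$. By Cauchy's estimates, there is an absolute $\delta\le1/2$ such that
$$|g(\omega)-g(0)-g'(0)\omega|\le|\omega|/8\qquad(|\omega|\le\delta).$$
By Rouché's theorem, the restriction of $g-g(0)$ to $|\omega|<\delta$ has a holomorphic inverse $F$ on the disc of radius $R=\delta/8$. This inverse is real on the real axis. Fix $\varepsilon$ small enough that $|\omega|\le2\varepsilon$ implies $|\omega|<\delta$ and $|g(\omega)-g(0)|\le R/4$.

A block of $B$ readings gives a sign with mean $2g(\omega)-1$. Mixing it equally with a private sign of mean $1-2g(0)$ gives mean $g(\omega)-g(0)$. Lemma A.1 with $\nu_0=r^2$ then produces $\mathrm{Poi}(r^2\lambda/\hat\lambda)$.

Add $\lceil\gamma\hat\lambda/r^2\rceil$ independent outputs and thin by a known factor to obtain $\mathrm{Poi}(\gamma\lambda)$. We have $\gamma\hat\lambda/r^2\gtrsim M/(kL^3)\ge N$. So, except with probability $e^{-cN}$, every moderate symbol needs only $O(\gamma e^{L/2})$ readings.

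**Supplying the readings.** The probe of $x$ fires with probability at most $2/B_x$. We have $\log(L/\hat\lambda)\le\Lambda+\log_+(\mu/\hat\lambda)$ and $\hat\lambda\log_+^2(\mu/\hat\lambda)\le\mu$. Summing over moderate symbols,
$$\sum_x\frac2{B_x}\lesssim\frac{e^{-L/2}}{L^2}\sum_x\hat\lambda_x\log^2(L/\hat\lambda_x)\lesssim\frac{e^{-L/2}m\Lambda^2}{L^2}.$$
Let $w'=Ce^{-L/2}m\Lambda^2/L^2$ bound this sum. By (6), for large $C_0$ we have $1\le w'\le k$ and $\log(ek/w')\le L$. By (6) and (7),
$$e^{L/2}\frac{\rho^*}m\lesssim\frac\ell{w'L},\qquad e^{L/2}\frac{\rho^*}m\lesssim\frac\ell k\,e^{0.6L}\lesssim\min\Big\{1,\frac{2^\ell}k\Big\}.$$
Thus $\kappa(w')\gtrsim e^{L/2}\rho^*/m$. By Lemma 3.1, the third group supplies $\Omega(e^{L/2}M/m)$ readings of each moderate symbol, except with probability $e^{-cN}$. This suffices if the constant in $\gamma$ is small.

With unlimited streams, the moderate counts would be exact and independent. The total TV error is therefore $e^{-cN}$. The second and third groups act simultaneously, so the protocol has two rounds. ∎

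## C Information in one message

### C.1 Proof of Lemma 4.1

Let $K=2^\ell+1$, and center each $f_x$ so that $\mathbb Ef_x(Z_x)=0$. Symmetrizing with an independent copy $Z_x'$ gives $\operatorname{Var}f_x(Z_x)\le5\mu$. For $\beta\ge0$, it also gives
$$\log\mathbb Ee^{\pm\beta f_x(Z_x)}\le\log\mathbb E\cosh(\beta(Z_x-Z_x'))\le10\mu(\cosh\beta-1)\le5\mu\beta(e^\beta-1).\tag{9}$$

**Variance bounds.** Jensen's inequality gives $\sum_x\mathbb Ev_x^2\le5m$. The variables $f_x(Z_x)$ are orthogonal. Bessel's inequality applied to $\mathbf 1\{Y=y\}$ gives $\Pr[Y=y]\sum_xv_x(y)^2\le5\mu$, so $\sum_x\mathbb Ev_x^2\le5\mu K$. These are the first two terms of both rates.

**An entropy bound.** Let $\Psi(v)=\frac v2\log(1+\frac v{10\mu})$. For an event $E$ of positive probability, put $u_x=\mathbb E[f_x(Z_x)\mid E]$ and $\beta_x=\operatorname{sgn}(u_x)\log(1+|u_x|/(10\mu))$. Jensen's inequality, independence and (9) give
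$$e^{\sum_x\beta_xu_x}\le\frac{\mathbb Ee^{\sum_x\beta_xf_x(Z_x)}}{\Pr[E]}\le\frac{e^{\frac12\sum_x\beta_xu_x}}{\Pr[E]}.$$
Hence
$$\sum_x\Psi(|u_x|)\le\log\frac1{\Pr[E]}.\tag{10}$$
Let $h_x=\Psi(v_x)$. Taking $E=\{Y=y\}$ and averaging gives $\sum_x\mathbb Eh_x\le\log K\lesssim\ell$.

The function $v/\log(1+v/(10\mu))$ is increasing. Considering $v\le b$ and $v\ge b$ separately,
$$\min\{v^2,bv\}\le\frac{2b\,\Psi(v)}{\log(1+b/(10\mu))}\lesssim\frac{\Psi(v)}{\log(1+1/\mu)}.$$
This proves the second assertion.

**Large shifts.** Let $v_0=\mu+L/\Lambda$. Then $\log(1+v_0/(10\mu))\gtrsim\Lambda$. Considering $v\le v_0$ and $v\ge v_0$ separately,
$$v^2\lesssim\Big(\mu+\frac L{\Lambda^2}\Big)\Psi(v)+\frac{\Psi(v)^2}{\Lambda^2}.$$
Since $\mu\le1/\log(1+1/\mu)$, it remains to show that $\sum_x\mathbb Eh_x^2\lesssim\ell L$.

Suppose $L=\ell$. Let $\imath(y)=-\log\Pr[Y=y]$. By (10), $\sum_xh_x^2\le\imath(Y)^2$. Since $\Pr[\imath(Y)>\log K+s]\le e^{-s}$, the expectation is $O(\ell^2)$.

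Suppose $L=\log(e+k/\ell)$. Split the event $\{h_x\ge s\}$ according to the sign of $\mathbb E[f_x(Z_x)\mid Y]$, and apply (10) to each part. This gives $\Pr[h_x\ge s]\le2e^{-s}$. Therefore $\mathbb E[h_x^2\mathbf 1\{h_x>2L\}]\lesssim e^{-L}\le\ell/k$, and
$$\sum_x\mathbb Eh_x^2\le2L\sum_x\mathbb Eh_x+C\ell\lesssim\ell L.\qquad∎$$

### C.2 Proof of Lemma 4.2

Given the decoys, Lemma 4.1 applies to the regular counts, with the decoy counts treated as channel noise. It bounds the sum by $C\min\{m,m2^\ell/k\}$. So it suffices to prove the further bound $O(\rho+\mu\ell)$.

Write $z=\min\{z,20b\}+f(z)$, where $f(z)=(z-20b)_+$. The conditional shifts of the first part are at most $20b$. By the second assertion of Lemma 4.1, that part contributes $O(\rho)$.

For the second part, fix $x$ and the means of all other symbols. The function $g_y(z)=\sqrt{\Pr[Y=y\mid Z_x=z]}$ does not depend on the mean of $Z_x$. Put
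$$\mathcal E_y=\sum_{j\ge1}\frac{(g_y(j)-g_y(j-1))^2}{j^4}.$$
By Cauchy–Schwarz, $(g_y(z)-g_y(z'))^2\le\mathcal E_y\max\{z,z'\}^5$.

Suppose $x$ is regular, and let $Z,Z'$ be independent copies of its count. By symmetrization and Cauchy–Schwarz, the contribution of $y$ to the mean squared shift of $f$ is
$$\frac{\operatorname{Cov}(f(Z),g_y(Z)^2)^2}{\mathbb Eg_y(Z)^2}\le\mathbb E\big[(f(Z)-f(Z'))^2(g_y(Z)-g_y(Z'))^2\big]\le2\mathcal E_y\,\mathbb E[Z^7\mathbf 1\{Z>20b\}].$$
For $\mu\le1$, the last expectation is $O(\mu^2)$. For $\mu\ge1$, it is at most $C\,\mathbb Ee^{Z-10b}\le C$. So $x$ contributes $O(\min\{1,\mu\}^2\sum_y\mathcal E_y)$.

Now suppose $x$ is a decoy with mean $j$. We use $\operatorname{Ent}(g^2)\ge\operatorname{Var}(g)$ for $g\ge0$, and $\mathrm{Poi}(j)(j-1)=\mathrm{Poi}(j)(j)\ge1/(e\sqrt j)$. These give
$$I_\lambda(Z_x;Y)=\sum_y\operatorname{Ent}(g_y^2)\ge\sum_y\frac{(g_y(j)-g_y(j-1))^2}{e^2j}.$$
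Averaging over the mean of $Z_x$, we get $\mathbb E\,I_\lambda(Z_x;Y)\gtrsim\min\{1,\mu\}\sum_y\mathcal E_y$.

The contribution of $x$ is therefore at most $C\mu\,\mathbb E\,I_\lambda(Z_x;Y)$. For every $\lambda$, independence of the counts gives $\sum_xI_\lambda(Z_x;Y)\le\log(2^\ell+1)$. Averaging over the other means and summing over $x$ bounds the second part by $O(\mu\ell)$. ∎
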